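\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\tr}{tr}

\title{A note on the ball with indicator variables:\\ Lower bounds on the size of ideal formulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Euclidean unit ball in $\R^n$ with indicator variables restricted to a set $Z\subseteq\{0,1\}^n$. Its convex hull can always be formulated by listing the points of $Z$. We show that this formulation is optimal up to a polynomial when $Z$ is an independence system, or a set of vertices of a polytope in standard form: every exact semidefinite formulation then has size at least $|Z|^c$, where $c>0$ is an absolute constant. For a cardinality bound $k$ with $k\to\infty$ and $n/k\to\infty$, we obtain $|Z|^{1/2-o(1)}$, and for arbitrary $Z$ we obtain $|Z|^{c/\log_2(n+1)}$. The proofs differentiate a formulation along the curved boundary of the hull. We also show that, for every $Z$, almost all of the polytopes that G\'omez and Xie use to describe the hull need linear formulations of size $\Omega(\sqrt{|Z|/\log|Z|})$.
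\end{abstract}

\section{Introduction}

Let $Z\subseteq\{0,1\}^n$ be a nonempty family of admissible supports, and let
\[
X=\{(x,z)\in\R^n\times Z:\ \|x\|_2\le 1,\ x\circ(\ones-z)=0\}.
\]
Products ``$\circ$'' and square roots of vectors are taken entrywise. G\'omez and Xie \cite{GX} prove that linear optimization over $X$ is NP-hard for $Z=\{0,1\}^n$, and that for every $Z$
\begin{equation}\label{eq:GX}
\conv(X)=\bigcap_{\alpha\in\R^n}P(\alpha),\quad
P(\alpha)=\conv\Big\{(x,z)\in\R^n\times Z:\ \sum_i|\alpha_ix_i|\le\Big(\sum_i\alpha_i^2z_i\Big)^{1/2}\Big\}.
\end{equation}
We ask for which sets $Z$ this infinite description can be replaced by a small one.

A \emph{semidefinite formulation of size $r$} of a convex set $K$ is a representation $K=\pi(L\cap\mathbb S^r_+)$. Here $\mathbb S^r_+$ is the cone of real positive semidefinite (psd) matrices of order $r$, $L$ is an affine space and $\pi$ is an affine map. We write $\xc(K)$ for the least such $r\ge1$. Linear and second-order cone formulations are special cases, with a cone of dimension $d$ contributing $d$ to the size. Disjunctive programming \cite{CS}, with one cone for each $z\in Z$, gives
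\begin{equation}\label{eq:upper}
\xc(\conv(X))\le (n+1)|Z|.
\end{equation}
Our lower bounds allow arbitrary real coefficients and use no complexity assumption.

\subsection{Three kinds of constraints}

\paragraph{Independence systems} Suppose that $Z$ is closed under taking subsets, as with knapsack, packing and matroid constraints. Theorem~\ref{thm:main} gives $\xc(\conv(X))\ge|Z|^c$ for an absolute constant $c>0$. The bound holds for each such $Z$. Thus a family of independence systems admits exact formulations of polynomial size if and only if it has polynomially many supports.

\paragraph{Equations} The same bound holds if $Z$ consists of vertices of a polytope $\{z\ge0:Ez=b\}$. Examples are perfect matchings, source--sink paths in an acyclic network, and solutions of set partitioning constraints. For these sets the bound is $|Z|^{1/6-o(1)}$ whenever $\log|Z|/\log n\to\infty$.

\paragraph{Cardinality} The constraint $\|z\|_1\le k$ appears in the applications of \cite{GX} to sparse PCA and robust optimization. For fixed $k\ge3$, Theorem~\ref{thm:card} gives the lower bound $n^{\lceil k/2\rceil-1}$ up to logarithmic factors. If $k\to\infty$ and $n/k\to\infty$, it gives $|Z|^{1/2-o(1)}$.

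\subsection{Earlier work and outline}

If the constraint $\|x\|_2^2\le1$ is replaced by the epigraph constraint $\|x\|_2^2\le t$, then the perspective relaxation describes the closed convex hull for every $Z$; see the references in \cite{GX}. Its size is $\xc(\conv(Z))+O(n)$. Our results show that fixing $t$ changes the governing parameter from $\xc(\conv(Z))$ to $|Z|$ in the cases above.

One source of lower bounds is already available. For $w\ge0$, the inequality $2\sqrt w'x\le1+w'z$ is valid for $X$, and the face it defines projects onto $\conv\{z\in Z:w'z=1\}$. Knapsack polytopes of large extension complexity were constructed by Pokutta and Van Vyve \cite{PV}, and Pelleriti and Pokutta \cite{PP} recently obtained semidefinite complexity $2^{\Omega(n)}$. We therefore claim no novelty for the order of growth when $Z=\{0,1\}^n$. That route requires a hard polytope to be encoded as a section of $Z$. We know of no earlier bound for $\conv(X)$ that is polynomial in $|Z|$ throughout the classes above.

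In \S\ref{sec:diff} we use the curvature of $\conv(X)$ in place of its faces. We show that the derivative of any formulation at a generic point factorizes the slack matrix of the split inequalities, known from the Boolean quadric polytope \cite{BH}. Local analysis at generic points was used by Scheiderer \cite{Sch} to show that certain sets have no semidefinite formulation at all. Here it yields a size bound.

In \S\ref{sec:rank} we bound the psd rank of that matrix. As in Lee, Raghavendra and Steurer \cite{LRS}, the obstruction is the parity inequality of Grigoriev \cite{Gri} and Laurent \cite{Lau}. The method of averaging one block at a time, while controlling the Frobenius norm of a weighted Gram matrix, comes from the recent lower bound for perfect matching \cite{OAI}. We adapt it to sets without product structure and to Schatten norms close to the trace norm. The latter change gives the sharp exponent $(m+1)/2$ for $m$ blocks, where the general pattern matrix bound of Kothari and Lin \cite{KL} has exponent about $m/8$.

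In \S\ref{sec:size} we deduce the bounds for $\conv(X)$, and in \S\ref{sec:poly} we treat the polytopes $P(\alpha)$.

\section{From the convex hull to split inequalities}\label{sec:diff}

The \emph{psd rank} of a finite nonnegative matrix is the least $r\ge1$ such that its entries can be written as $\langle A_\omega,C_z\rangle$ with $A_\omega,C_z\in\mathbb S^r_+$, where $\omega$ indexes rows and $z$ indexes columns \cite{GPT}.

\begin{definition}
The \emph{split matrix} of $Y\subseteq\{0,1\}^J$ has rows $(\beta,\gamma)\in\Z^J\times\Z$, columns $z\in Y$, and entries $t(t-1)$, where $t=\beta'z-\gamma$. Let $\psi(Y)$ be the largest psd rank of a finite submatrix.
\end{definition}

\begin{definition}
A set $Y\subseteq\{0,1\}^J$ is \emph{basic} if its points are vertices of one bounded polyhedron $\{z\ge0:Ez=b\}$. Let $\tau(Z)$ be the largest size of a basic subset of a coordinate projection of $Z$.
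\end{definition}

For instance, given a partition of $J$ into blocks, a \emph{transversal} is a binary vector with exactly one $1$ in each block. Every set of transversals is basic.

We use the following form of the rescaling of psd factorizations (cf.\ \cite{BDP}).

\begin{lemma}[Rescaling]\label{lem:scale}
A finite matrix with entries in $[0,\Delta]$ and psd rank at most $r$ has a factorization of order $r$ with $\tr A_\omega\le r$ and $\tr C_z\le\Delta$. Consequently, a limit of matrices of psd rank at most $r$ has psd rank at most $r$.
\end{lemma}
\begin{proof}
Compress all factors to the span of the ranges of the $A_\omega$. Let $\bar A$ maximize the determinant over $\conv\{A_\omega\}$. After a congruence, $\bar A=I$. First-order optimality gives $\tr(A_\omega-I)\le0$, and $\tr C_z=\langle\bar A,C_z\rangle\le\Delta$. Pad the factors with zeros to restore order $r$. The last claim follows by compactness.
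\end{proof}

\begin{proposition}[Differentiation]\label{prop:diff}
If $Y$ is a basic subset of a coordinate projection of $Z$, then
\[
\psi(Y)\le(n+1)\big(\xc(\conv(X))+1\big).
\]
\end{proposition}
\begin{proof}
The map $(x,z)\mapsto(x_J,z_J)$ sends $X$ onto the analogous set for the projection of $Z$ to $J$. We may therefore assume $Y\subseteq Z$, and also $|Y|\ge2$.

\emph{Step 1: certificates.} Take a formulation of size $r$. After passing to a face of the cone, $L$ contains some $M^\circ\succ0$. By strong duality, each affine function $f\ge0$ on $\conv(X)$ satisfies $f(\pi(M))=\langle B_f,M\rangle+b_f$ on $L$, with $B_f\succeq0$ and $b_f\ge0$. Appending a diagonal entry equal to $1$, we may assume that $b_f=0$ and that the order is at most $r+1$. Since $\langle B_f,M^\circ\rangle=f(\pi(M^\circ))$, the matrices $B_f$ stay bounded when the coefficients of $f$ do.

\emph{Step 2: a common point of differentiability.} For $z\in Y$, let $\Sigma_z$ be the set of $u\ge0$ with $\ones'u=1$ and the same support as $z$. For $u\in\Sigma_z$ we have $(\sqrt u,z)\in X$. Let $R_z(u)$ be the psd square root of its preimage of least Frobenius norm in the formulation. The map $R_z$ is semialgebraic, so it is continuously differentiable outside a nowhere dense subset of $\Sigma_z$ \cite{BCR}.

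Let $\{z\ge0:Ez=b\}$ show that $Y$ is basic. This polyhedron is bounded and has two points, so it does not contain $0$, and by Gordan's theorem the row space of $E$ contains a positive vector. For $w$ in the row space, $w'z$ is constant on $Y$. Let $W$ be the affine space of those $w$ for which this constant is $1$. The positive vectors form a nonempty open subset of $W$.

As $z\in Y$ is a vertex, the columns of $E$ in its support are linearly independent. Hence $w\mapsto w\circ z$ maps $W$ onto the affine hull of $\Sigma_z$. Preimages of nowhere dense sets under a surjective affine map are nowhere dense. Thus there is a positive $\bar w\in W$ such that, for every $z\in Y$, $R_z$ is differentiable at $\bar w\circ z$.

\emph{Step 3: secant inequalities.} Fix a row $(\beta,\gamma)$. For small $\varepsilon>0$, put
\[
v=\beta-\gamma\bar w,\qquad w=\bar w+\varepsilon v>0,\qquad\rho=\sqrt{1+\varepsilon}.
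\]
If a binary $z$ has $\bar w'z=1$, then $w'z=1+\varepsilon t$ with $t=\beta'z-\gamma\in\Z$. For any other binary $z$, $w'z$ tends to a limit different from $1$. So for small $\varepsilon$ no binary $z$ has $1<w'z<\rho^2$. By the Cauchy--Schwarz inequality, every $(x,z)\in X$ then satisfies
\begin{equation}\label{eq:secant}
f_\varepsilon(x,z):=\rho+w'z-(1+\rho)\sqrt w'x\ \ge\ \big(\sqrt{w'z}-1\big)\big(\sqrt{w'z}-\rho\big)\ \ge\ 0 .
\end{equation}
For $z\in Y$, the first inequality is tight at $x=\sqrt u$ with $u=(w\circ z)/(w'z)$. Writing $B_\varepsilon=B_{f_\varepsilon}$, we get
\begin{equation}\label{eq:second}
\|B_\varepsilon^{1/2}R_z(u)\|_F^2=f_\varepsilon(\sqrt u,z)=\tfrac14\varepsilon^2\,t(t-1)+O(\varepsilon^3).
\end{equation}

\emph{Step 4: separating rows from columns.} The point $u$ depends on the row, so \eqref{eq:second} is not yet a factorization. However,
\[
u=\bar w\circ z+\varepsilon\,\big(v-(v'z)\bar w\big)\circ z+O(\varepsilon^2),
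\]
and the first-order term is linear in $v$. By Step 2, there are matrices $R_{z,0},\dots,R_{z,n}$, independent of the row, with $R_z(u)=R_{z,0}+\varepsilon\sum_iv_iR_{z,i}+o(\varepsilon)$. Stack them vertically into $\hat R_z$, and let $\xi=(2/\varepsilon,2v)\in\R^{n+1}$. Since $B_\varepsilon$ is bounded, \eqref{eq:second} gives
\[
\big\langle\xi\xi'\otimes B_\varepsilon,\ \hat R_z\hat R_z'\big\rangle
=\Big\|\tfrac2\varepsilon B_\varepsilon^{1/2}R_z(u)+o(1)\Big\|_F^2\ \longrightarrow\ t(t-1)\qquad(\varepsilon\to0).
\]
The first factor depends only on the row and on $\varepsilon$, and the second only on the column. Both are psd of order at most $(n+1)(r+1)$. Apply Lemma~\ref{lem:scale} to any finite set of rows.
\end{proof}

\begin{remark}
Inequalities \eqref{eq:secant} are valid even when $Z=\{0,1\}^n$. The proposition therefore holds with $\conv(X)$ replaced by any convex relaxation of $X$ that lies inside the hull for $Z=\{0,1\}^n$.\qed
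\end{remark}

\section{Rank of the split matrix}\label{sec:rank}

In this section $m\ge3$ is odd, $\lambda\ge1$ and $1<p\le2$. For $s\in\{\pm1\}^m$ and $S\subseteq[m]$, let $s^S=\prod_{j\in S}s_j$.

\subsection{A general bound}

We use the following theorem of Grigoriev \cite{Gri} and Laurent \cite{Lau}. Let $a_j=0$ for odd $j$, and let
\[
a_{2j}=(-1)^j\prod_{i=1}^j\frac{2i-1}{m-2i+1}\qquad(0\le 2j<m).
\]
Then the matrix $(a_{|S\triangle T|})$, indexed by the subsets of $[m]$ of size less than $m/2$, is psd. Note that $|a_{2j}|\le1$, since the denominators, in increasing order, are at least $2,4,\dots,2j$.

\begin{lemma}\label{lem:parity}
Let $H\succeq0$ be indexed by the subsets of $[m]$, and suppose that
\[
\Big(\sum_js_j\Big)^2-1=\sum_{S,T}\lambda^{-|S|-|T|}H_{ST}\,s^Ss^T\qquad\text{for all }s\in\{\pm1\}^m.
\]
Then $h:=\max_SH_{SS}\ge\lambda^{m+1}/16^m$.
\end{lemma}
\begin{proof}
Let $Q_{ST}=\lambda^{-|S|-|T|}H_{ST}$, so $Q\succeq0$. Averaging over $s$ gives $\tr Q=m-1$. Applying the linear functional $s^S\mapsto a_{|S|}$ gives $\sum_{S,T}a_{|S\triangle T|}Q_{ST}=m+m(m-1)a_2-1=-1$. The pairs with $|S|,|T|<m/2$ contribute a nonnegative amount. Hence
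\[
1\le2\sum_{|S|>m/2}\sqrt{Q_{SS}}\ \sum_T\sqrt{Q_{TT}}\le2^m\sqrt{h\lambda^{-m-1}}\ \sqrt{2^mm}.
\]
Square this inequality and use $m\le2^m$.
\end{proof}

For $s=\pm1$, let $e_s=\binom{I}{(s/\lambda)I}$, with identity blocks of the order given by the context.

\begin{definition}
Let $\Omega$ be a finitely supported distribution on pairs $(\beta,\gamma)\in\Z^J\times\Z$. A set $F\subseteq\{0,1\}^J$ is \emph{$\kappa$-tame} for $\Omega$ if there are distributions $\mu_{y,s}$ on the support of $\Omega$, for $y\in F$ and $s=\pm1$, with two properties. First, $\beta'y-\gamma=(1+s)/2$ on the support of $\mu_{y,s}$. Second, for every function $A$ from the support of $\Omega$ to psd matrices of any one order, there are psd matrices $G_y$ with
\[
e_s'G_ye_s=\E_{\mu_{y,s}}A\quad(s=\pm1),\qquad\frac1{|F|}\sum_{y\in F}\tr G_y^p\le\kappa\,\E_\Omega\tr A^p .
\]
\end{definition}

\begin{proposition}\label{prop:general}
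Let $Y$ be nonempty, let $J_1,\dots,J_m$ be disjoint blocks of coordinates, and let $\Omega_j$ be a finitely supported distribution on $\Z^{J_j}\times\Z$. Suppose that for all $z\in Y$ and all $j$, the set
\[
\{\tilde z_{J_j}:\ \tilde z\in Y\text{ agrees with }z\text{ on }J_1,\dots,J_{j-1}\}
\]
is $\kappa$-tame for $\Omega_j$. To each $\omega=(\beta_j,\gamma_j)_{j\le m}$ in the support of $\prod_j\Omega_j$ associate the row
\[
t=\sum_j(\beta_j'z_{J_j}-\gamma_j)-(m-1)/2 .
\]
If $4t(t-1)\le\Delta$ for all these rows and all $z\in Y$, then $\psi(Y)\ge\lambda^{m+1}/(16^m\kappa^{m/p}\Delta)$.
\end{proposition}
\begin{proof}
Let $r=\psi(Y)$. By Lemma~\ref{lem:scale}, $4t(t-1)=\langle A_0(\omega),C_z\rangle$ with $\tr A_0(\omega)\le r$ and $\tr C_z\le\Delta$.

We choose the blocks $y_1,\dots,y_m$ of a point $z\in Y$ in turn, together with psd-valued functions $A_j(\omega_{j+1},\dots,\omega_m)$ of order $2^jr$. At step $j$, let $F$ be the set of continuations of $y_1,\dots,y_{j-1}$. For each fixed $\omega_{>j}$, apply tameness to $\omega_j\mapsto A_{j-1}(\omega_j,\omega_{>j})$ to obtain matrices $G_y(\omega_{>j})$. Averaging over $\omega_{>j}$ shows that for some $y_j\in F$ the function $A_j=G_{y_j}$ satisfies
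\[
e_s'A_j(\omega_{>j})e_s=\E_{\omega_j\sim\mu_{y_j,s}}A_{j-1}(\omega_j,\omega_{>j}),\qquad\E\tr A_j^p\le\kappa\,\E\tr A_{j-1}^p.
\]

The last function is a single matrix $G$ with $\tr G^p\le\kappa^mr^p$. Index its $r\times r$ blocks by pairs of subsets of $[m]$. Composing the $m$ identities gives
\[
\sum_{S,T}\lambda^{-|S|-|T|}s^Ss^T\,G_{ST}=\E_{\omega\sim\prod_j\mu_{y_j,s_j}}A_0(\omega).
\]
Under the distribution on the right, $2t-1=\sum_js_j$ at $z$. So the psd matrix $H_{ST}=\langle G_{ST},C_z\rangle$ satisfies the hypothesis of Lemma~\ref{lem:parity}. Since $H_{SS}\le\|G\|_{\rm op}\tr C_z\le\kappa^{m/p}r\Delta$, the bound follows.
\end{proof}

\subsection{Two tame families}

Both constructions rest on the next lemma. Its proof uses the Birman--Koplienko--Solomyak inequality (see \cite{Ando}): $\|M^\theta-N^\theta\|\le\|\,|M-N|^\theta\|$ for $M,N\succeq0$, $0<\theta\le1$ and every unitarily invariant norm.

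\begin{lemma}\label{lem:gram}
Let $A_+,A_-\succeq0$ and $\bar A=(A_++A_-)/2$. There is a psd matrix $\Gamma=\Gamma(A_+,A_-)$ with $e_s'\Gamma e_s=A_s$ for $s=\pm1$ and
\[
\tr\Gamma^p\le2\tr\bar A^p+\frac{2\lambda^{2p}}{p-1}\,\delta,\qquad\text{where }\delta=\tfrac12\tr A_+^p+\tfrac12\tr A_-^p-\tr\bar A^p .
\]
\end{lemma}
\begin{proof}
Define $U,V$ by $A_\pm^{1/2}=U\pm V$, and let $\Gamma=\binom{U}{\lambda V}\binom{U}{\lambda V}'$. Then $e_s'\Gamma e_s=(U+sV)^2=A_s$. The nonzero eigenvalues of $\Gamma$ are those of $U^2+\lambda^2V^2$, and $U^2\preceq U^2+V^2=\bar A$. By the triangle inequality for the Schatten $p$-norm,
\[
\tr\Gamma^p\le2\tr\bar A^p+2\lambda^{2p}\tr|V|^{2p}.
\]
It remains to show that $\delta\ge(p-1)\tr|V|^{2p}$. For $a,b\ge0$,
\[
a^p-b^p-pb^{p-1}(a-b)\ge(p-1)(a^{p/2}-b^{p/2})^2,
\]
because this rearranges to the weighted AM--GM inequality $(2-p)a^p+2(p-1)(ab)^{p/2}\ge pab^{p-1}$. Apply it to an eigenvalue $a$ of $A_s$ and an eigenvalue $b$ of $\bar A$, multiply by the squared inner product of the corresponding unit eigenvectors, and sum over two orthonormal eigenbases. Averaging over $s$ cancels the linear term and leaves
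\[
\delta\ge\frac{p-1}2\sum_s\|A_s^{p/2}-\bar A^{p/2}\|_F^2\ge\frac{p-1}4\|A_+^{p/2}-A_-^{p/2}\|_F^2\ge\frac{p-1}4\tr|2V|^{2p}.
\]
The last step is the quoted inequality with $\theta=1/p$ and the Schatten $2p$-norm. As $2^{2p}\ge4$, the proof is complete.
\end{proof}

\begin{proposition}[Transversals]\label{prop:trans}
If $Y$ is the set of all transversals of $m$ blocks of size $q\ge3$, then
\[
\psi(Y)\ge\frac1{m^2\,64^m}\Big(\frac q{e\ln q}\Big)^{(m+1)/2}.
\]
\end{proposition}
\begin{proof}
Take $p=1+1/\ln q$ and $\lambda^{2p}=(p-1)q$. Then $\lambda\ge1$ and $\lambda^2\ge q/(e\ln q)$. Let $\Omega$ have $\beta$ uniform in $\{0,1\}^q$ and $\gamma=0$. We show that the $q$ unit vectors are $4$-tame.

For the $i$-th unit vector, let $\mu_{i,s}$ be $\Omega$ conditioned on $\beta_i=(1+s)/2$. Given $A$, put $A^{(i)}=\E[A\mid\beta_1,\dots,\beta_i]$ and $\phi_i=\E\tr(A^{(i)})^p$. Since $M\mapsto\tr M^p$ is convex, $0\le\phi_0\le\dots\le\phi_q=\E\tr A^p$. Let
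\[
G_i=\E_{\beta_1,\dots,\beta_{i-1}}\Gamma\big(A^{(i)}|_{\beta_i=1},\,A^{(i)}|_{\beta_i=0}\big).
\]
Then $e_s'G_ie_s=\E_{\mu_{i,s}}A$. By convexity and Lemma~\ref{lem:gram}, $\tr G_i^p\le2\phi_{i-1}+2q(\phi_i-\phi_{i-1})$. The average over $i$ is at most $4\phi_q$. Now apply Proposition~\ref{prop:general} with $\kappa=4$ and $\Delta=m^2$.
\end{proof}

\begin{remark}\label{rem:tight}
The exponent in Proposition~\ref{prop:trans} is sharp. Write $t=a-b$, where $a$ depends on the first $(m+1)/2$ blocks and $b$ on the others. For integer $t$,
\[
t(t-1)=\int_\R\big(1_{\{\eta\le a\}}-1_{\{\eta\le b\}}-t\,1_{\{b<\eta\le b+1\}}\big)^2\,d\eta .
\]
Each function being squared is a function of the first blocks plus products of functions of the other blocks with linear functions of $z$. These span a fixed space of dimension at most $(m+1)q^{(m+1)/2}$, and this number bounds $\psi(Y)$.\qed
\end{remark}

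\begin{proposition}[Arbitrary sets]\label{prop:any}
For each $\varepsilon>0$ there is a constant $C$ such that every nonempty $Y\subseteq\{0,1\}^n$ satisfies $\psi(Y)\ge|Y|^{1/6-\varepsilon}/(2n)^C$.
\end{proposition}
\begin{proof}
Fix $m$ with $1/(2m)\le\varepsilon$, and let $N=\lfloor(|Y|^{1/m}/(2n))^{1/3}\rfloor$. If $N<2$, then $|Y|<(16n)^m$ and the claim is trivial for large $C$. Assume $N\ge2$ and put $q=N^3$, so that $|Y|\ge(2nq)^m$.

\emph{Step 1: a $q$-ary tree in $Y$.} Let $Y_m=Y$ and $n_m=n$. Suppose that $Y_j\subseteq\{0,1\}^{n_j}$ has at least $(2nq)^j$ elements, with $j\ge1$. Call a string heavy if it is a prefix of at least $q$ elements of $Y_j$. The empty string is heavy, and no string of length $n_j$ is. Assign each element to its longest heavy prefix. At most $2(q-1)$ elements go to any one prefix, since each extends a non-heavy child of it. Hence some length $n_{j-1}<n_j$ has at least $(2nq)^{j-1}$ heavy strings. Let $Y_{j-1}$ be the set of these.

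Start from one string of $Y_0$, pick $q$ extensions in $Y_1$, then $q$ extensions of each in $Y_2$, and so on. This gives $Y^*\subseteq Y$ and blocks $J_j=\{n_{j-1}+1,\dots,n_j\}$ for which every set of continuations in Proposition~\ref{prop:general} has exactly $q$ elements.

\emph{Step 2: tameness.} Take $p=2$ and $\lambda=\sqrt N$. On a block $J$, define $\Omega$ as follows. Each $\beta_i$ is a sum of three uniform variables on $\{0,\dots,N-1\}$, $\gamma$ is uniform on $\{-1,\dots,3nN-2\}$, and all these variables are independent. We show that every $F\subseteq\{0,1\}^J$ of size $q$ is $24n$-tame. Let $\mu_{y,s}$ draw $\beta$ as in $\Omega$ and set $\gamma=\beta'y-(1+s)/2$.

Use the inner product $\langle f,g\rangle=\E_\beta\sum_\gamma fg=3nN\,\E_\Omega fg$, and let $\chi_{y,s}$ be the indicator of $\beta'y-\gamma=(1+s)/2$. Then
\[
\E_{\mu_{y,s}}f=\langle\chi_{y,s},f\rangle,\qquad\langle\chi_{y,s},\chi_{\tilde y,\tilde s}\rangle=\Pr[\beta'(y-\tilde y)=(s-\tilde s)/2].
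\]
For $y\ne\tilde y$, the law $\nu$ of $\beta'(y-\tilde y)$ has three convolution factors that are uniform on $N$ consecutive integers. Each has maximum $1/N$, and its first difference has $\ell_1$-norm $2/N$. So $\nu\le1/N$ and $|2\nu(0)-\nu(1)-\nu(-1)|\le4/N^3$.

The Gram matrix of the $q$ functions $(\chi_{y,+}+\chi_{y,-})/2$ thus has diagonal $1/2$ and other entries in $[0,1/N]$, so its norm is at most $2N^2$. The Gram matrix of the functions $(\chi_{y,+}-\chi_{y,-})/2$ has diagonal $1/2$ and other entries of absolute value at most $N^{-3}$, so its norm is at most $2$. Write $\E_{\mu_{y,s}}A=\bar A_y+sD_y$. Applying these two bounds to each entry of $A$ gives
\[
\sum_{y\in F}\big(\|\bar A_y\|_F^2+N^2\|D_y\|_F^2\big)\le4N^2\cdot3nN\,\E_\Omega\|A\|_F^2 .
\]
By Lemma~\ref{lem:gram}, in which now $\delta=\|D_y\|_F^2$, the matrix $G_y=\Gamma(\bar A_y+D_y,\bar A_y-D_y)$ has $\tr G_y^2$ at most twice the $y$-th summand. Dividing by $q=N^3$ gives $\kappa=24n$.

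\emph{Step 3: conclusion.} The rows in Proposition~\ref{prop:general} satisfy $|2t-1|\le8mnN$. Therefore
\[
\psi(Y)\ge\psi(Y^*)\ge\frac{N^{(m+1)/2}}{16^m(24n)^{m/2}(8mnN)^2}\ge\frac{|Y|^{(m-3)/(6m)}}{(2n)^C},
\]
where $C$ depends only on $m$. Finally, $(m-3)/(6m)\ge1/6-\varepsilon$.
\end{proof}

\section{Size of the convex hull}\label{sec:size}

We now combine the two preceding sections.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$, and for each $\varepsilon>0$ a constant $C$, such that the following hold for all $n$ and all nonempty $Z\subseteq\{0,1\}^n$.
\begin{enumerate}
\item[(a)] $\xc(\conv(X))\ge\tau(Z)^{1/6-\varepsilon}/(2n)^C$.
\item[(b)] If $Z$ is basic or closed under taking subsets, then $|Z|^c\le\xc(\conv(X))\le(n+1)|Z|$.
\item[(c)] In all cases, $\xc(\conv(X))\ge|Z|^{c/\log_2(n+1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Propositions~\ref{prop:diff} and~\ref{prop:any}, and the upper bound in (b) is \eqref{eq:upper}.

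For the rest, assume $|Z|\ge2$ and write $r=\xc(\conv(X))$. Delete the coordinates that vanish on all of $Z$; this preserves $r$, $|Z|$ and both hypotheses in (b). The projection of $\conv(X)$ onto $x$ is now bounded and of dimension $n\ge1$. Hence $r\ge2$ and $n\le r^2$, so $2n\le r^3$. Part (a) then gives $r\ge\tau(Z)^{c_0}$ for an absolute $c_0>0$. This proves (b) for basic $Z$, where $\tau(Z)=|Z|$.

Let $d$ be the largest dimension of a coordinate projection of $Z$ that is a full cube. Grouping its coordinates in pairs and taking transversals shows that $\tau(Z)\ge2^{\lfloor d/2\rfloor}$. Together with $r\ge2$, this gives $r\ge2^{c_1d}$ for an absolute $c_1>0$. The Sauer--Shelah lemma \cite{Sau} gives $|Z|\le(n+1)^d$, and (c) follows.

Finally, let $Z$ be closed under taking subsets, so that its points have at most $d$ ones. As in color coding \cite{AYZ}, assign the coordinates to $j$ blocks uniformly at random. A point with $j$ ones becomes a transversal with probability $j!/j^j\ge e^{-j}$. So $Z$ has at most $e^j\tau(Z)$ such points, and
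\[
|Z|\le(d+1)e^d\,\tau(Z)\le8^d\,\tau(Z)\le r^{3/c_1+1/c_0}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:card}
There is an absolute constant $c>0$ with the following property. Let $Z$ be defined by $\|z\|_1\le k$ or by $\|z\|_1=k$, where $k\ge3$ and $q=\lfloor n/k\rfloor\ge3$. Then
\[
\xc(\conv(X))\ge\frac1q\Big(\frac{c\,q}{\ln q}\Big)^{\lceil k/2\rceil}.
\]
In particular, $\xc(\conv(X))\ge|Z|^{1/2-o(1)}$ when $k\to\infty$ and $n/k\to\infty$.
\end{theorem}
\begin{proof}
Let $m$ be the largest odd integer with $m\le k$, so $(m+1)/2=\lceil k/2\rceil$. Choose $k$ disjoint blocks of size $q$. The projection of $Z$ to the first $m$ blocks contains all their transversals. Apply Propositions~\ref{prop:diff} and~\ref{prop:trans}, use $n+1\le2kq$, and absorb the factors $2^{O(k)}$ into $c$. The last claim follows from $|Z|\le(en/k)^k$.
\end{proof}

\begin{example}
Let $Z$ be the set of permutation matrices of order $\ell$. The perspective relaxation of $X$ has size $O(\ell^2)$. Since $Z$ is basic, every semidefinite formulation of $\conv(X)$ has size at least $(\ell!)^{1/6-o(1)}$.\qed
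\end{example}

\begin{example}
Let $Z_0$ be any set of binary vectors, and suppose that each binary variable activates one continuous variable when it is $1$ and another when it is $0$. Then $Z=\{(z,\ones-z):z\in Z_0\}$ is basic. Hence $\xc(\conv(X))\ge|Z_0|^c$, with no assumption on $Z_0$.\qed
\end{example}

\section{Size of the polyhedral relaxations}\label{sec:poly}

For a given linear objective, a single polytope in \eqref{eq:GX} suffices \cite{GX}. We show that, for every $Z$, even one generic such polytope needs a large \emph{linear} formulation. The argument counts algebraic relations, in the manner of Shoup and Smolensky \cite{SS}. It refines the transcendence degree bound of \cite{FRT}, which here would give only order $\sqrt n$.

\begin{theorem}\label{thm:lp}
Let $N=|Z\setminus\{0\}|\ge2$, and let $\alpha_1,\dots,\alpha_n$ be algebraically independent over $\Q$, as holds for almost every $\alpha$. Then every linear extended formulation of $P(\alpha)$ has at least $\sqrt{N/(3\log_2N)}-1$ inequalities.
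\end{theorem}
\begin{proof}
Let $w=\alpha\circ\alpha$ and $h_z=\sqrt{w'z}$ for $z\in Z\setminus\{0\}$. The linear forms $w'z$ are pairwise non-associate primes in the polynomial ring $\Q[w]$. So no nonempty product of distinct ones is a square in $\Q(w)$. By Kummer theory, the $2^N$ products $\prod_{z\in F}h_z$, for $F\subseteq Z\setminus\{0\}$, are linearly independent over $\Q$.

Suppose that $P(\alpha)$ is an affine image of $\{y\in\R^d:By\le b\}$, with $r$ inequalities and all equations eliminated. Since $P(\alpha)$ is bounded, we may factor out the lineality space. The polyhedron is then pointed and $d\le r$. On it, write $\alpha'x=g'y+g_0$. Let $\theta$ list the entries of $B,b,g,g_0$, of which there are at most $(r+1)^2$.

The points of $P(\alpha)$ with a given $z\in Z\setminus\{0\}$ and with $\alpha'x=h_z$ form a nonempty face. Its preimage contains a vertex. By Cramer's rule, $h_z=p_z(\theta)/q_z(\theta)$ for integer polynomials $p_z,q_z$ of degree at most $r+1$, with $q_z(\theta)\ne0$. Evaluation at $\theta$ shows that the $2^N$ polynomials $\prod_{z\in F}p_z\prod_{z\notin F}q_z$ are linearly independent over $\Q$. Their degrees are at most $N(r+1)$, so
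\[
2^N\le\big(N(r+1)+1\big)^{(r+1)^2}.
\]
If $r+1\le N$, the base is at most $N^3$ and the bound follows. Otherwise the bound is immediate.
\end{proof}

\section{Conclusion}

For independence systems and for basic sets, the smallest exact semidefinite formulation of $\conv(X)$ has size polynomially related to the number of supports, up to a factor $n+1$. Within these classes, description \eqref{eq:GX} can be made compact only when the supports can be listed. The results concern exact formulations, and they do not restrict the approximation guarantee that \cite{GX} gives for the perspective relaxation.

Two questions remain open. We do not know whether the logarithm in Theorem~\ref{thm:main}(c) can be removed for arbitrary $Z$. We also do not know the true exponent for cardinality constraints, which lies between $1/2$ and $1$ when $k\to\infty$ and $n/k\to\infty$. By Remark~\ref{rem:tight}, the split matrix of the transversals cannot give more than $1/2$.

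\end{document}
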